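\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\wass}{\mathsf{W}_1}
\newcommand{\Gwass}{\mathsf{W}_1^{(\mathcal{G})}}
\newcommand{\empmu}{\hat{\mu}_n}

\title{Smoothed Optimal Transport:\\ An Elementary Proof of Statistical Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical measures converge slowly in the 1-Wasserstein distance when the dimension $d$ is large. Goldfeld and Greenewald showed that smoothing restores the rate $e^{O(d)}n^{-1/2}$ for subgaussian data, provided the noise is subgaussian and has a bounded, coordinatewise unimodal product density. Their proof needs a pointwise Gaussian envelope for the noise and an exponential moment inequality for quadratic forms. This note gives a half-page proof that needs neither. It weights the error by the exponential of the $\ell_1$ norm. That norm is a maximum of $2^d$ linear forms, so the definition of subgaussianity applies to it directly. The argument recovers the original bound, including its explicit dependence on all parameters, and shows that the product and unimodality assumptions are unnecessary.
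\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability measures by the least cost of moving one onto the other. For the Euclidean cost on $\RR^d$, this gives the 1-Wasserstein distance
\begin{equation}
\wass(\mu,\nu)\triangleq\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|\dd\pi(x,y),\label{EQ:W1}
\end{equation}
where $\Pi(\mu,\nu)$ denotes the couplings of $\mu$ and $\nu$. In statistics, $\mu$ is usually known only through the empirical measure $\empmu$ of $n$ independent samples. This is a poor substitute in high dimensions: for $\mu$ uniform on a cube, $\EE\wass(\empmu,\mu)$ is at least of order $n^{-1/d}$ \cite{Dudley}.

One remedy is to convolve both measures with a noise distribution $\cG$ and to work with
\begin{equation}
\Gwass(\mu,\nu)\triangleq\wass(\mu\ast\cG,\nu\ast\cG).
\end{equation}
For Gaussian $\cG$ and subgaussian $\mu$, Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite[Prop.~1]{GGNP} proved that $\EE\Gwass(\empmu,\mu)\leq e^{O(d)}n^{-1/2}$. Goldfeld and Greenewald \cite{GG} developed Gaussian-smoothed OT as a metric. Their main statistical result \cite[Thm.~5]{GG} extends this bound to subgaussian noise with a bounded, coordinatewise unimodal product density. That theorem is our subject.

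The proofs in \cite{GGNP,GG}, which are the closest to ours, follow a scheme going back at least to Horowitz and Karandikar \cite{HK}. The transport cost is bounded by a weighted $L^1$ distance between densities, and the Cauchy--Schwarz inequality turns this into an integrated variance. The remaining work is to estimate that integral. In \cite{GGNP}, the Cauchy--Schwarz weight is $e^{a\|t\|^2}$. Its expectation is bounded by an inequality for quadratic forms of subgaussian vectors \cite[Rmk.~2.3]{HKZ}, and $a$ is then tuned. In \cite{GG}, these steps are preceded by a lemma, proved in an appendix, that uses unimodality to convert tail bounds on the noise into a pointwise Gaussian envelope.

Later work has mostly aimed at weaker assumptions on $\mu$ under Gaussian noise. The tools include empirical process bounds \cite{GGK,YZ}, radial tail integrals \cite{NGK}, kernels built from noncentral chi moments \cite{ZCR}, and Carlson-type inequalities or dyadic shells \cite{CMP}. The lecture notes \cite[Sec.~2.8.3]{CNR} treat compactly supported data. General bounded kernels are handled in \cite[Thm.~E.2]{HB}, for total variation and with an additive truncation error. The arguments that track the dimension for subgaussian data \cite{GGNP,GG,NGK,ZCR} share one detour. Subgaussianity is a hypothesis on linear forms, while their estimates involve the Euclidean norm, so each needs an auxiliary result to pass from one to the other.

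\textbf{Contributions.} We prove \cite[Thm.~5]{GG} with no auxiliary lemma and no parameter to tune. We keep the scheme above, but use the weight $e^{\|t\|_1/s}$, where $s$ is the subgaussian constant of the noisy data. Since $\|t\|_1$ is a \emph{sum} over coordinates, the first Cauchy--Schwarz factor splits into one-dimensional exponential integrals. Since it is also a \emph{maximum} of $2^d$ linear forms, the second factor is bounded in one line from the definition of subgaussianity. This removes the detour, and so simplifies the proof even for Gaussian noise.

The envelope lemma is replaced by the inequality $g^2\leq Mg$, valid for any density $g\leq M$. This inequality is routine in kernel density estimation and is used for Gaussian smoothing in \cite{CMP}. Summing over sign vectors is also a familiar device, as in the Bretagnolle--Huber--Carol inequality \cite[Prop.~A.6.6]{VW}. Our contribution is the choice of weight, with which these two observations suffice for the whole theorem.

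\section{Notation and Preliminaries}

We write $\|x\|$ for the Euclidean norm of $x\in\RR^d$ and $\|x\|_1\triangleq\sum_{j=1}^d|x_j|$. The class $\cP_1(\RR^d)$ consists of the Borel probability measures with a finite first moment. The convolution $\mu\ast\cG$ is the law of $X+Z$ for independent $X\sim\mu$ and $Z\sim\cG$. If $\cG$ has a density $g$, then $\mu\ast\cG$ has the density $t\mapsto\EE g(t-X)$. Throughout, $X_1,\ldots,X_n$ are i.i.d.\ with law $\mu$, and $\empmu\triangleq\frac1n\sum_{i=1}^n\delta_{X_i}$.

\begin{definition}[Subgaussian Measure]\label{DEF:SG}
Let $K>0$. We call $\mu\in\cP_1(\RR^d)$ $K$-subgaussian when, for $X\sim\mu$,
\begin{equation}
\EE e^{\alpha^\top(X-\EE X)}\leq e^{K^2\|\alpha\|^2/2},\qquad\forall\alpha\in\RR^d.\label{EQ:SG}
\end{equation}
\end{definition}

This is the definition used in \cite{GG}.

\section{Empirical Approximation}

We first state the bound under the hypotheses that the proof uses.

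\begin{theorem}[Bounded Subgaussian Noise]\label{TM:main}
Let $\mu\in\cP_1(\RR^d)$ be $K$-subgaussian, and let $\cG\in\cP_1(\RR^d)$ be $\sigma$-subgaussian with a density $g\leq M$. Set $s\triangleq\sqrt{K^2+\sigma^2}$. For every $n\geq1$,
\begin{equation}
\EE\Big[\Gwass(\empmu,\mu)^2\Big]\leq\frac{2ds^2M\big(4\sqrt e\,s\big)^d}{n}.\label{EQ:main}
\end{equation}
\end{theorem}

Section \ref{SUBSEC:main_proof} contains the proof. The theorem of Goldfeld and Greenewald is the case of product noise.

\begin{corollary}[The Goldfeld--Greenewald Bound]\label{COR:GG}
Let $\cG$ have the density $g(x)=\prod_{j=1}^d\tilde g(x_j)$, where $\tilde g$ is a $\sigma$-subgaussian density on $\RR$ with $m\triangleq\sup\tilde g<\infty$. For every $K$-subgaussian $\mu\in\cP_1(\RR^d)$ and every $n\geq1$,
\begin{equation}
\EE\Gwass(\empmu,\mu)\leq c_\star^d\,\sigma\sqrt{2d}\left(1+\frac K\sigma\right)^{\frac d2+1}e^{\frac{3d}{16}}\frac1{\sqrt n},
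\qquad c_\star\triangleq2e^{\frac1{16}}\sqrt{\sigma m}.\label{EQ:GG}
\end{equation}
In particular, the error is at most $e^{O(d)}n^{-1/2}$. This includes $\cG=\cN(0,\sigma^2\mathrm I_d)$, where $\sigma m=(2\pi)^{-1/2}$.
\end{corollary}

See Section \ref{SUBSEC:GG_proof} for the substitution. The bound in \cite[Thm.~5]{GG} is \eqref{EQ:GG} with $c_\star$ replaced by the constant $c_1$ of the envelope lemma, which also depends on $\tilde g$ and $\sigma$. It is proved under the further assumption that $\tilde g$ decreases away from zero. Appendix \ref{APPEN:constants} checks that $c_\star$ is smaller than the $c_1$ constructed there, so the shorter proof loses nothing.

Some dependence on the noise beyond $\sigma$ is unavoidable. Indeed, $\cG=\cN(0,\tau^2\mathrm I_d)$ is admissible for every $0<\tau\leq\sigma$, and the triangle inequality gives $\wass(\empmu,\mu)\leq\Gwass(\empmu,\mu)+2\tau\sqrt d$. A constant depending only on $(\sigma,d,K)$ would therefore give the rate $n^{-1/2}$ without smoothing, which is false for $d\geq3$ \cite{Dudley}.

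\section{Proofs}

\subsection{Proof of Theorem \ref{TM:main}}\label{SUBSEC:main_proof}

Let $Y\triangleq X+Z$, with $X\sim\mu$ and $Z\sim\cG$ independent. Translating $\mu$ and its samples moves both smoothed measures by the same vector, so we may assume $\EE Y=0$. By independence and \eqref{EQ:SG}, $\EE e^{\alpha^\top Y}\leq e^{s^2\|\alpha\|^2/2}$ for all $\alpha$. Now $\|Y\|_1$ is the largest of the numbers $\varepsilon^\top Y$, $\varepsilon\in\{-1,1\}^d$, and $\|\varepsilon\|^2=d$. Hence
\begin{equation}
\EE e^{\|Y\|_1/s}\leq\sum_{\varepsilon\in\{-1,1\}^d}\EE e^{\varepsilon^\top Y/s}\leq2^de^{d/2}.\label{EQ:signs}
\end{equation}

The density of $Y\sim\mu\ast\cG$ is $q(t)\triangleq\EE g(t-X)$. That of $\empmu\ast\cG$ is $r_n(t)\triangleq\frac1n\sum_{i=1}^ng(t-X_i)$, an average of i.i.d.\ variables with mean $q(t)$ and values in $[0,M]$. Thus
\begin{equation}
\EE\big(r_n(t)-q(t)\big)^2\leq\frac1n\EE g(t-X)^2\leq\frac Mn\,q(t).\label{EQ:variance}
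\end{equation}

To couple the two measures, leave the common mass $\min\{r_n,q\}$ in place. The remainders $(r_n-q)_+$ and $(q-r_n)_+$ have equal mass; couple them in any way. Using $\|x-y\|\leq\|x\|+\|y\|$ on the remainders, and then Cauchy--Schwarz, we get
\begin{align*}
\Gwass(\empmu,\mu)^2&\leq\left(\int_{\RR^d}\|t\|\,\big|r_n(t)-q(t)\big|\dd t\right)^2\\
&\leq\int_{\RR^d}\|t\|^2e^{-\|t\|_1/s}\dd t\cdot\int_{\RR^d}\big(r_n(t)-q(t)\big)^2e^{\|t\|_1/s}\dd t.
\end{align*}
Since $\int_\RR e^{-|u|/s}\dd u=2s$ and $\int_\RR u^2e^{-|u|/s}\dd u=4s^3$, the first factor is $d\cdot4s^3(2s)^{d-1}=2ds^2(2s)^d$. Taking expectations in the second factor, by Tonelli's theorem and \eqref{EQ:variance}, gives
\begin{equation}
\EE\Big[\Gwass(\empmu,\mu)^2\Big]\leq2ds^2(2s)^d\,\frac Mn\,\EE e^{\|Y\|_1/s}.\label{EQ:general}
\end{equation}
Together with \eqref{EQ:signs}, this is \eqref{EQ:main}.\qed

\subsection{Proof of Corollary \ref{COR:GG}}\label{SUBSEC:GG_proof}

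The coordinates of $Z\sim\cG$ are independent, so multiplying their bounds \eqref{EQ:SG} shows that $\cG$ is $\sigma$-subgaussian. Theorem \ref{TM:main} with $M=m^d$ and Jensen's inequality give
\[
\EE\Gwass(\empmu,\mu)\leq\sqrt{2d}\,\big(2e^{1/4}\sqrt m\big)^d\,s^{\frac d2+1}\,n^{-1/2}.
\]
Substituting $s\leq\sigma(1+K/\sigma)$ and $e^{d/4}=e^{d/16}e^{3d/16}$ yields \eqref{EQ:GG}.\qed

\section{Summary and Concluding Remarks}

The rate $e^{O(d)}n^{-1/2}$ for smoothed OT follows from the variance of a sample mean, one use of Cauchy--Schwarz, and the subgaussian inequality at $2^d$ points. The noise enters only through its subgaussian constant and the height of its density. For Gaussian noise, the specialized computations of \cite{GGNP,ZCR} give a smaller base in the exponential factor, and we do not improve on them.

Centering and subgaussianity were used only in \eqref{EQ:signs}. Inequality \eqref{EQ:general} therefore holds for every $s>0$ and all $\mu,\cG\in\cP_1(\RR^d)$ with $g\leq M$, and it also covers exponential tails. For example, let both the data and the noise have i.i.d.\ coordinates with density $\frac12e^{-|u|}$. Then $M=2^{-d}$ and $\EE e^{\|Y\|_1/2}\leq4^d$, so $s=2$ gives $\EE\big[\Gwass(\empmu,\mu)^2\big]\leq d\,8^{d+1}/n$.

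\appendix
\section{Comparison of Constants}\label{APPEN:constants}

This appendix compares $c_\star$ with the constant in \cite{GG}. The proofs above do not use it. Assume, as in \cite{GG}, that $\tilde g$ decreases away from zero, so that $m=\tilde g(0)$. Put $\delta\triangleq\min\{1,1/(4\sigma^2)\}$.

Collecting terms in \cite[App.~A]{GG} gives $c_1=c\,e^{2\delta-\delta^2}/\delta$, where $c$ is the constant of the one-dimensional envelope.\footnote{The last display of that appendix prints $c'$ where the preceding line gives $c$.} It is defined there as the larger of $c'=e\sqrt{2\pi}\,\sigma$ and a supremum over $|t|\leq\delta$ whose term at $t=0$ is $\delta e^{\delta^2}\sqrt{2\pi}\,\sigma m$. Consequently,
\begin{equation}
c_1\geq\frac{e\sqrt{2\pi}\,\sigma}{\delta}\qquad\text{and}\qquad c_1\geq e^{2\delta}\sqrt{2\pi}\,\sigma m.\label{EQ:c1}
\end{equation}

We first note that $c_1>3$. If $\sigma\geq\frac12$, the first bound in \eqref{EQ:c1} gives $c_1\geq4e\sqrt{2\pi}\,\sigma^3>3$. If $\sigma<\frac12$, then $\delta=1$. The variance of $\tilde g$ is at most $\sigma^2$, so by Chebyshev's inequality an interval of length $4\sigma$ carries mass at least $\frac34$. Hence $\sigma m\geq\frac3{16}$, and the second bound gives $c_1\geq\frac3{16}e^2\sqrt{2\pi}>3$.

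In both cases, the second bound in \eqref{EQ:c1} now yields
\[
c_\star^2=4e^{1/8}\sigma m\leq\frac{4e^{1/8}}{\sqrt{2\pi}}\,c_1<2c_1<c_1^2.
\]
Thus \eqref{EQ:GG} implies the bound of \cite[Thm.~5]{GG} for all $d$, $n$, $\sigma$ and $K$.

\end{document}
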